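# A Short Convergence Proof for the Taji–Fukushima Newton Method for Strongly Monotone Variational Inequalities under a Sharp Line Search Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Taji and Fukushima proposed a Newton method for strongly monotone variational inequalities with smooth convex constraints satisfying Slater's condition. We give a short, self-contained proof of its global convergence under their bound on the regularization matrix. The proof rests on two inequalities: the penalized merit function $\theta_r$ dominates a multiple of the squared distance to the solution, and its derivative along the Newton direction is at most $-\theta_r$. The iterates need not be assumed bounded, and the penalty parameter need only dominate one Lagrange multiplier vector of the solution. We do require that the Armijo constant $\sigma$ be at most the backtracking factor $\beta$. The original theorem lacks this condition, and we show that it is false for every pair $\beta<\sigma$. A slightly relaxed acceptance test works for all pairs. We also prove superlinear convergence when the multiplier is unique and unit steps are eventually accepted.

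# 1 Introduction

The problem studied in this paper is to find $x^*\in S$ with

$$\langle F(x^*),x-x^*\rangle\ge 0\quad\text{for all } x\in S, \tag{1}$$

where

$$S=\{x\in R^n \mid c_i(x)\le 0,\ i=1,\dots,m\}.$$

Throughout, $F:R^n\to R^n$ is continuously differentiable and strongly monotone with modulus $\mu>0$. The functions $c_i$ are convex and twice continuously differentiable, and they satisfy Slater's condition.

A line search on a merit function is a standard way to globalize Newton's method for (1). Marcotte and Dussault [9] used the gap function, and Taji, Fukushima and Ibaraki [13] used the regularized gap function of Fukushima [6]. Both methods solve subproblems over $S$. Taji and Fukushima [11] linearized the constraints as well, so that all subproblems are polyhedral. Their line search uses a function $\theta_r$, which is the merit function of [12] plus an $\ell_1$ penalty with weight $r$. Bigi and Passacantando [2] later developed descent methods with such functions for equilibrium problems.

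The main theorem of [11], Theorem 4.2 there, asserts that the iterates converge to $x^*$ if they are bounded, $r$ is sufficiently large, and the regularization matrix satisfies $\|G\|<2\mu$. Its proof uses a formula for the directional derivative from [12] and two lemmas of Han [7]. For the identification of accumulation points it appeals to an analogy with [13]. The merit function of [13], however, is continuously differentiable, while $\theta_r$ is not, and line search methods can stall on nonsmooth functions (see, e.g., [1]). We show that this really happens here. For every backtracking factor $\beta$ smaller than the Armijo constant $\sigma$, there is a one-dimensional counterexample. The theorem therefore cannot be proved exactly as stated.

In this paper we prove it for all the remaining pairs, $\sigma\le\beta$, without the boundedness assumption. If $\lambda^*$ is a multiplier of (1), $r\ge\|\lambda^*\|_\infty$, and $d$ is the Newton direction at $x$, then

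$$\theta_r(x)\ge\left(\mu-\tfrac12\|G\|\right)\|x-x^*\|^2,\qquad \theta_r'(x;d)\le-\theta_r(x). \tag{2}$$

Convergence is immediate from (2) unless the step sizes have a finite sum, and that case is settled by examining a rejected trial step. No accumulation points or continuity properties of solution maps are needed. The only results we quote are the three textbook facts in Section 2.

Several ingredients have precedents. The first inequality in (2) extends to infeasible points the error bound of [13, Proposition 3.4], by the same argument. The estimate behind the second occurs midway through the proof of [11, Theorem 4.1], where it is then weakened to a bound involving the multipliers at the current iterate. Much of our simplification comes from not weakening it. Diao, Dai and Zhang [5] prove an inequality $\Phi'\le-\Phi$ for a related primal-dual merit function $\Phi$ for generalized Nash problems, and our relaxed test has the same form as theirs. We have not found the counterexample, or the argument for $\sigma\le\beta$, in earlier work. All references to [11] concern the text of September 1994.

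# 2 Preliminaries

We write $u_+=\max(0,u)$ and $c=(c_1,\dots,c_m)$, and we denote the transposed Jacobians by $\nabla F$ and $\nabla c$. Put

$$L(x,\lambda)=F(x)+\nabla c(x)\lambda,\qquad M(x,\lambda)=\nabla F(x)+\sum_{i=1}^m\lambda_i\nabla^2c_i(x).$$

Strong monotonicity means that $\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2$ for all $x,y$. Together with the convexity of the $c_i$, it gives $\langle v,M(x,\lambda)v\rangle\ge\mu\|v\|^2$ for $\lambda\ge0$. We fix a Slater point $\hat x$, so that $c_i(\hat x)<0$ for all $i$.

We use the following standard facts (for the first two, see [8]).

- A variational inequality with a continuous, strongly monotone mapping on a nonempty closed convex set has exactly one solution.
- If the constraints are affine, or are differentiable and convex with a Slater point, then the Karush–Kuhn–Tucker conditions characterize this solution.
- A feasible, strictly convex quadratic program has the same value as its Lagrangian dual, and the dual solutions are its Lagrange multipliers.

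Thus (1) has a unique solution $x^*$, and there is a multiplier $\lambda^*$ with

$$L(x^*,\lambda^*)=0,\qquad 0\le\lambda^*\perp c(x^*)\le0. \tag{3}$$

By convexity, the polyhedron

$$T(x)=\{y\mid c(x)+\nabla c(x)^T(y-x)\le0\}$$

contains $S$. Hence, for each positive definite matrix $A$, symmetric or not, there is a unique $d$ with $x+d\in T(x)$ and

$$\langle F(x)+Ad,\;y-x-d\rangle\ge0\quad\text{for all }y\in T(x). \tag{4}$$

It is characterized by the existence of a vector $\lambda$ such that

$$L(x,\lambda)+Ad=0,\qquad 0\le\lambda\perp c(x)+\nabla c(x)^Td\le0. \tag{5}$$

At $x=x^*$ we have $d=0$, and (5) reduces to (3). The usual argument with a Slater point bounds $d$ and $\lambda$ together.

**Lemma 2.1** *Let $x$ and $A$ range over bounded sets, with $\langle v,Av\rangle\ge\alpha\|v\|^2$ for all $v$ and a fixed $\alpha>0$. Then the solutions $(d,\lambda)$ of (5) form a bounded set.*

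**Proof.** By (5) and convexity,

$$\langle F(x)+Ad,\hat x-x-d\rangle=-\langle\lambda,\,c(x)+\nabla c(x)^T(\hat x-x)\rangle\ge-\langle\lambda,c(\hat x)\rangle .$$

Hence $\alpha\|d\|^2+\sum_i\lambda_i|c_i(\hat x)|$ is at most a constant times $1+\|d\|$. This bounds $d$, and then $\lambda$. □

# 3 The merit function

From now on, $G$ is a symmetric positive definite matrix with

$$\kappa:=\mu-\tfrac12\|G\|>0.$$

The merit function of [11, 12] and its penalized version, for $r>0$, are

$$f(x)=\max_{y\in T(x)}\left\{-\langle F(x),y-x\rangle-\tfrac12\langle y-x,G(y-x)\rangle\right\}, \tag{6}$$

$$\theta_r(x)=f(x)+r\sum_{i=1}^m c_i(x)_+ .$$

The maximum in (6) is attained at $y=x+h(x)$, where $h(x)$ solves (4) with $A=G$. Let $\Lambda(x)$ be the set of corresponding multipliers in (5). Maximizing the Lagrangian of (6) over $y\in R^n$ gives the dual formula

$$f(x)=\min_{\lambda\ge0}\varphi(x,\lambda),\qquad \varphi(x,\lambda)=\tfrac12\langle L(x,\lambda),G^{-1}L(x,\lambda)\rangle-\langle\lambda,c(x)\rangle, \tag{7}$$

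in which the set of minimizers is $\Lambda(x)$. The function $\varphi$ is continuously differentiable, and the feasible set in (7) does not depend on $x$. (To our recollection, a function of this form is also used in the linearization method of [10].)

**Lemma 3.1** *If $r\ge\|\lambda^*\|_\infty$ for some $\lambda^*$ satisfying (3), then $\theta_r(x)\ge\kappa\|x-x^*\|^2$ for all $x\in R^n$.*

**Proof.** Taking $y=x^*$ in (6) and using strong monotonicity, we get

$$f(x)\ge\kappa\|x-x^*\|^2+\langle F(x^*),x-x^*\rangle .$$

By (3) and convexity,

$$\langle F(x^*),x-x^*\rangle=-\langle\lambda^*,\nabla c(x^*)^T(x-x^*)\rangle\ge-\langle\lambda^*,c(x)\rangle\ge-r\sum_i c_i(x)_+ .\qquad\square$$

# 4 Convergence of the Newton method

A *Newton direction* at $x$ is the solution $d$ of (4) with $A=M(x,\bar\lambda)^T$, for some $\bar\lambda\in\Lambda(x)$. The method of [11] is the following.

## Algorithm

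**Step 0** Fix $x^0\in R^n$, $r>0$ and $\beta,\sigma\in(0,1)$, and put $k=0$.

**Step 1** Pick any $\bar\lambda^k\in\Lambda(x^k)$ and compute the corresponding Newton direction $d^k$.

**Step 2** Let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ for which

$$\theta_r(x^k+td^k)\le\theta_r(x^k)+\sigma t\,\theta_r'(x^k;d^k). \tag{A}$$

Put $x^{k+1}=x^k+t_kd^k$, increase $k$ by one, and return to Step 1.

Here $\theta_r'(x;d)$ is the one-sided directional derivative. We also consider the variant in which (A) is replaced by

$$\theta_r(x^k+td^k)\le(1-\sigma t)\,\theta_r(x^k). \tag{B}$$

Let $x$ range over a bounded set. Lemma 2.1, applied first with $A=G$ and then with $A=M(x,\bar\lambda)^T$, shows that the multipliers $\bar\lambda$ and the Newton directions $d$ are bounded. Write $a_i=\langle\nabla c_i(x),d\rangle$. The inclusion $x+d\in T(x)$ and Taylor's theorem give a constant $C$ such that, for $0\le s\le1$,

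$$a_i\le-c_i(x),\qquad |c_i(x+sd)-c_i(x)-sa_i|\le Cs^2. \tag{8}$$

Consequently,

$$c_i(x+sd)\le(1-s)c_i(x)+Cs^2. \tag{9}$$

**Theorem 4.1** *Let $\|G\|<2\mu$ and $r>0$, and let $d$ be a Newton direction at $x$. Then $f'(x;d)$ and $\theta_r'(x;d)$ exist, and*

$$f'(x;d)\le-f(x),\qquad \theta_r'(x;d)=f'(x;d)+r\sum_{i:\,c_i(x)>0}a_i\le-\theta_r(x). \tag{10}$$

*Moreover, as $s\downarrow0$,*

$$f(x+sd)\le f(x)+sf'(x;d)+o(s), \tag{11}$$

*uniformly over $x$ in a bounded set and over the Newton directions at $x$.*

**Proof.** We begin with a form of Danskin's argument [4]. By Lemma 2.1, a single compact set $D\subset R^m_+$ contains $\Lambda(x+sd)$ for all the $x,d$ in question and all $s\in[0,1]$. By (7) and the uniform continuity of $\nabla_x\varphi$ on compact sets,

$$f(x+sd)=g(s)+o(s)\ \text{ uniformly},\qquad g(s):=\min_{\lambda\in D}\{\varphi(x,\lambda)+s\langle\nabla_x\varphi(x,\lambda),d\rangle\}.$$

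The function $g$ is finite and concave on $R$, and $g(0)=f(x)$. Hence $f'(x;d)$ exists and equals the right derivative of $g$ at $0$, and concavity gives (11).

Write $F=F(x)$, $M=M(x,\bar\lambda)$ and $h=h(x)$. Then $\varphi(x,\bar\lambda)=g(0)$ and $L(x,\bar\lambda)=-Gh$, so

$$\begin{aligned}
f'(x;d)\le\langle\nabla_x\varphi(x,\bar\lambda),d\rangle
&=-\langle h,M^Td\rangle+\langle F+Gh,d\rangle\\
&\le\langle F,h\rangle+\langle Gh,d\rangle-\langle d,Md\rangle\\
&\le\langle F,h\rangle+\tfrac12\langle h,Gh\rangle-\kappa\|d\|^2\ \le\ -f(x).
\end{aligned}$$

The second line is (4) with $y=x+h$. The third uses $2\langle Gh,d\rangle\le\langle h,Gh\rangle+\langle d,Gd\rangle$.

Finally, if $c_i(x)\le0$, then $c_i(x+sd)_+\le Cs^2$ by (9), so this constraint contributes nothing to $\theta_r'(x;d)$. If $c_i(x)>0$, it contributes $ra_i\le-rc_i(x)$. This proves (10). □

We can now prove the main theorem.

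**Theorem 4.2** *Let $\|G\|<2\mu$, and let $r\ge\|\lambda^*\|_\infty$ for some $\lambda^*$ satisfying (3). Suppose that the algorithm uses either test (A) with $\sigma\le\beta$, or test (B) with any $\beta,\sigma\in(0,1)$. Then, for every $x^0$, the algorithm is well defined and $x^k\to x^*$.*

**Proof.** Write $\theta=\theta_r$. By (10), test (A) implies test (B). If $x^k\ne x^*$, then $\theta'(x^k;d^k)<0$ by (10) and Lemma 3.1, so all small steps pass both tests. If $x^k=x^*$, then $d^k=0$ and $\theta(x^k)=0$, so the unit step passes. The algorithm is therefore well defined, and

$$\kappa\|x^{k+1}-x^*\|^2\le\theta(x^{k+1})\le(1-\sigma t_k)\,\theta(x^k). \tag{12}$$

Thus $\theta(x^k)$ is nonincreasing and $\{x^k\}$ is bounded, so (8), (9) and (11) hold uniformly in $k$. It suffices to show that $\theta(x^k)\to0$ along a subsequence.

If $\sum t_k=\infty$, this follows from (12). Assume that $\sum t_k<\infty$. For large $k$, the trial step $s=t_k/\beta$ was then rejected, and $s\to0$.

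*Test (B).* By (9)–(11), $\theta(x^k+sd^k)\le(1-s)\theta(x^k)+o(s)$. Since $s$ was rejected, $(1-\sigma)\theta(x^k)\le o(1)$, as required.

*Test (A).* Let $k\to\infty$ through the indices for which $t_k=\max_{j\ge k}t_j$. There are infinitely many of them, because $0<t_j\to0$. Put $\tau_k=\sum_{j>k}t_j$, which tends to $0$, and abbreviate $x=x^k$, $d=d^k$, $c_i=c_i(x^k)$.

Consider an index $i$ with $c_i>0$. For large $k$, this constraint is violated at infinitely many iterates, since the constraints violated only finitely often are by then satisfied for good. Choose $l>k+1$ with $c_i(x^l)>0$. If $c_i(x^{k+1})<0$, repeated use of (9) gives

$$0<c_i(x^l)\le c_i(x^{k+1})\prod_{k<j<l}(1-t_j)+C\sum_{j>k}t_j^2\le(1-\tau_k)\,c_i(x^{k+1})+Ct_k\tau_k .$$

So $c_i(x^{k+1})\ge-o(s)$, whatever its sign. Since $a_i<0$ and $\sigma s\le\beta s=t_k$, (8) yields

$$c_i+\sigma sa_i\ge c_i+t_ka_i\ge-o(s). \tag{13}$$

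It follows that

$$(c_i+sa_i)_+\le c_i+\sigma sa_i-(1-\sigma)sc_i+o(s). \tag{14}$$

Indeed, if $c_i+sa_i\ge0$, then (14) follows from $a_i\le-c_i$. Otherwise $sc_i\le s^2|a_i|=o(s)$, and (14) follows from (13).

By (8), the left side of (14) is $c_i(x+sd)_++o(s)$. For the indices with $c_i\le0$, (9) gives $c_i(x+sd)_+=o(s)$. By (10) and (11),

$$f(x+sd)\le f(x)+\sigma sf'(x;d)-(1-\sigma)sf(x)+o(s).$$

Adding $r$ times the constraint estimates to this one, we obtain

$$\theta(x+sd)\le\theta(x)+\sigma s\,\theta'(x;d)-(1-\sigma)s\,\theta(x)+o(s).$$

Since $s$ was rejected, again $(1-\sigma)\theta(x^k)\le o(1)$. □

**Remark 4.1** In the proof in [11], "sufficiently large" means that $r$ bounds the multipliers along a given bounded sequence of iterates, so that $r\ge\|\bar\lambda^k\|_\infty$ for all $k$. For $\sigma\le\beta$, this situation is covered as well. In it, (7) gives $\theta_r(x^k)\ge\frac12\langle h(x^k),Gh(x^k)\rangle\ge0$. The argument above then shows that $\theta_r(x^k)\to0$, and hence $h(x^k)\to0$. By (5), every accumulation point of $(x^k,\bar\lambda^k)$ satisfies (3), so the hypothesis on $r$ in Theorem 4.2 holds.

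The condition $\sigma\le\beta$ was used only in (13). It cannot be weakened.

**Proposition 4.1** *Let $0<\beta<\sigma<1$. Take $n=m=1$, $F(x)=x+1$, $c_1(x)=x$ and $G=1$, so that $\mu=1$ and $x^*=-1$. There is an $x^0>0$ such that, for all sufficiently large $r$, the algorithm with test (A) generates the same bounded sequence, and this sequence converges to $0$.*

**Proof.** For every $x$ we have $T(x)=(-\infty,0]$, $\Lambda(x)=\{0\}$, $f(x)=\frac12(1+x)^2$ and $d=-(1+x)$. For $x>0$, put $u=x/(1+x)$. After division by $t(1+x)$, test (A) reads

$$(1+x)\left(1-\sigma-\tfrac t2\right)+r\left(\min\{1,u/t\}-\sigma\right)\ge0. \tag{15}$$

Choose a positive integer $N$ so large that $q=\beta^N$ satisfies $q\le2(1-\sigma)$ and $\rho:=\beta/(1-q)<\sigma$. Define

$$t_k=q^{k+1},\qquad 1+x^k=\prod_{j\ge k}(1-t_j)^{-1}.$$

Then $x^k\downarrow0$ and $x^{k+1}=x^k+t_kd^k$. At $x^k$ we have $u=1-\prod_{j\ge k}(1-t_j)$, so that $t_k\le u\le t_k/(1-q)$.

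Let $r\ge(1+x^0)/(\sigma-\rho)$. For $t=t_k$, both terms of (15) are nonnegative. For $t\ge t_k/\beta$ we have $u/t\le\rho$, so the left side of (15) is less than $(1+x^0)-r(\sigma-\rho)\le0$. Step 2 therefore selects exactly $t_k$. □

For example, with $\beta=1/4$ and $\sigma=1/2$, one may take $x^0=\prod_{j\ge1}(1-4^{-j})^{-1}-1\approx0.452$ and any $r\ge9$.

We turn to the rate of convergence. Theorem 4.3 of [11] assumes strict complementarity and linear independence of the active constraint gradients. We need only uniqueness of the multiplier, which follows from the latter. This weaker assumption is familiar from Bonnans' local analysis of Newton-type methods [3].

**Theorem 4.3** *Suppose that (3) has a unique multiplier $\lambda^*$, that $\|G\|<2\mu$, and that $r\ge\|\lambda^*\|_\infty$. Let the algorithm use either test, with any $\beta,\sigma\in(0,1)$. If $t_k=1$ for all large $k$, then $x^k\to x^*$ superlinearly.*

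**Proof.** Inequality (12) holds for all $\beta$ and $\sigma$. It gives $x^k\to x^*$, and hence $d^k\to0$. Let $\hat\lambda^k$ be a multiplier for $d^k$ in (5). By Lemma 2.1, $\bar\lambda^k$ and $\hat\lambda^k$ are bounded. Every accumulation point of $\bar\lambda^k$ minimizes $\varphi(x^*,\cdot)$ over $R^m_+$, and so lies in $\Lambda(x^*)=\{\lambda^*\}$. Every accumulation point of $\hat\lambda^k$ satisfies (3). Thus both sequences converge to $\lambda^*$.

For large $k$, put $e=x^k-x^*$, $e'=x^{k+1}-x^*=e+d^k$, $M=M(x^k,\bar\lambda^k)$ and $\ell=c(x^k)+\nabla c(x^k)^Td^k$. Since $L(x^k,\lambda^*)=M^Te+o(\|e\|)$, (5) and Taylor's theorem give

$$M^Te'=\nabla c(x^k)(\lambda^*-\hat\lambda^k)+o(\|e\|),\qquad \nabla c(x^k)^Te'=\ell-c(x^*)+O(\|e\|^2).$$

By complementarity,

$$\langle\lambda^*-\hat\lambda^k,\ \ell-c(x^*)\rangle=\langle\lambda^*,\ell\rangle+\langle\hat\lambda^k,c(x^*)\rangle\le0.$$

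Therefore

$$\mu\|e'\|^2\le\langle e',M^Te'\rangle\le o(\|e\|^2)+o(\|e\|)\,\|e'\|,$$

which implies $\|e'\|=o(\|e\|)$. □

# 5 Concluding remarks

Under the standing assumptions, with $\|G\|<2\mu$ and $r\ge\|\lambda^*\|_\infty$, the two inequalities (2) bound the iterates and reduce global convergence to the case of summable step sizes. With the original test (A), the method converges for all such problems and all starting points if and only if $\sigma\le\beta$.

Test (B) removes this restriction, needs no directional derivative, and accepts every step that (A) accepts. For either test, eventual acceptance of the unit step remains a hypothesis of the superlinear result, as it is in [11].
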